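# A DIMENSION CRITERION FOR THE SCALARIZATION OF APPROXIMATE WEAK AND PROPER SUBDIFFERENTIALS OF NONCONVEX MAPPINGS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the approximate weak and proper subdifferentials of a nonconvex mapping with $m<\infty$ objectives can be computed by linear scalarization. The mapping is defined on a Banach space with the Radon–Nikodým property. Its strictly positive weighted sums are assumed to be norm lower semicontinuous and to remain bounded below under all continuous linear perturbations. We prove that the scalarization formula holds if and only if no well-posed perturbed weighted sum has a nonconvex set of minimizers of affine dimension less than $m$. For each $m\ge2$, the validity of this criterion characterizes the Radon–Nikodým property. Under the same assumptions on the Lagrangians, we characterize the programs with finitely many constraints whose strictly feasible affine perturbations all admit global Lagrange multipliers. Optimality conditions follow for the DC and fractional programs that meet the criterion.

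**Keywords.** Approximate Pareto subdifferential; DC programming; Hidden convexity; Lagrangian duality; Radon–Nikodým property; Scalarization.

**2020 Mathematics Subject Classification.** 90C29, 90C26, 90C46, 46B22.

## 1. Introduction

The Pareto subdifferential calculus of [2, 3] rests on the scalarization formula
$$\partial^\sigma_\varepsilon K(x_0)=\bigcup_{w^*\in W_+^\sigma}\{A\in L(X,W):\ w^*\circ A\in\partial_{\langle w^*,\varepsilon\rangle}(w^*\circ K)(x_0)\}.\tag{1.1}$$
Here $K$ maps $X$ into a space $W$ ordered by a cone $W_+$, and $\sigma\in\{w,p\}$ refers to weak or proper efficiency. The formula says that a single weight certifies each approximate solution of each linear perturbation of $K$. It is known to hold for cone-convex mappings.

The starting point of this paper is the work of Ed-dahdah et al. [1], who sought a Pareto version of the difference formula of Martínez-Legaz and Seeger [4]. The proof of [1, Theorem 3.1] produces a weight for each approximate subgradient of the subtracted mapping, and then treats the weight as independent of that subgradient. It thereby arrives at (1.1) for a difference $K=K_1-K_2$ of convex mappings.

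This intermediate conclusion is not valid in general. Take $W_+=\mathbb R^2_+$, $K(x)=(x^2-2|x|)(1,1)$ and $Ax=(2x,-2x)$. The larger coordinate of $(K-A)(x)$ is $x^2$, so $A\in\partial^w_0K(0)$. Yet no weighted sum of $K$ has a subgradient at $0$. We are thus led to ask which nonconvex mappings do satisfy (1.1).

Scalarization is well known to follow from convexlikeness; see, e.g., [5]. That hypothesis concerns the image of $K$ and essentially restates the conclusion. In [6], Kuroiwa et al. showed that cone-quasiconvexity under all linear perturbations forces cone-convexity. As we shall see, (1.1) does not force it. In [7], Ricceri obtained minimax equalities from compactness and uniqueness of minimizers. In [8], Chandrasekaran et al. proved hidden convexity on compact domains when the optimizers of the Lagrangian admit a continuous selection, and gave connectedness conditions for one constraint. Conditions for quadratic data can be found in [9]. These results give sufficient conditions. In the opposite direction, Barov, Cobb and Dijkstra [10, 11] showed that a closed set with convex projections must contain certain low-dimensional faces of its closed convex hull. For indicator mappings, the necessity part of our criterion is close to their work.

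Our goal is a necessary and sufficient condition stated in terms of scalar problems. Let $\dim W=m$ and let $X$ have the Radon–Nikodým property. Suppose that the functions $w^*\circ K-x^*$, with $w^*$ strictly positive and $x^*\in X^*$, are lower semicontinuous and bounded below. We prove the following statement.

> Formula (1.1) holds for all $x_0$ and $\varepsilon$ if and only if the set of minimizers of each well-posed function $w^*\circ K-x^*$ is convex or has affine dimension at least $m$.

No smoothness, compactness or weak lower semicontinuity is assumed. Moreover, a failure of (1.1) always produces a set of minimizers that is a convex body of dimension less than $m$ with part of its relative interior removed. The main tool is a variational principle in the spirit of Asplund's theorem on $k$-exposed points [12], which we derive in infinite dimensions from Stegall's principle [13].

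Section 2 fixes the notation. Section 3 proves the criterion and shows that neither the Radon–Nikodým property nor the boundedness assumption can be dropped. Section 4 treats Lagrange multipliers and constrained DC programs. Section 5 is devoted to multiobjective fractional programs.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $W$ is a Euclidean space of dimension $m\ge1$. The cone $W_+\subset W$ is closed, convex and pointed, and has nonempty interior. Its polar cone is $W_+^*$, and
$$W_+^w:=W_+^*\setminus\{0\},\qquad W_+^p:=\{w^*\in W^*:\ w^*>0\text{ on }W_+\setminus\{0\}\}.$$
The set $W_+^p$ is open in $W^*$ and dense in $W_+^*$. The symbol $\dim M$ always denotes the dimension of the **affine hull** of $M$.

A *dilating cone* is a convex cone $D\ne W$ with $W_+\setminus\{0\}\subseteq\operatorname{int}D$. It satisfies $\operatorname{int}D\subseteq D\setminus(-D)$. For $w^*\in W_+^p$ and a small $\alpha>0$, the cone
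$$D(w^*):=\{y:\langle w^*,y\rangle\ge\alpha|y|\}$$
is closed and dilating.

Let $K:X\to W\cup\{+\infty_W\}$ be proper, $S\subseteq\operatorname{dom}K$ and $\varepsilon\in W$. A point $x_0\in S$ is

- *$\varepsilon$-$w$-efficient* on $S$ if $K(x_0)-\varepsilon-K(x)\notin\operatorname{int}W_+$ for all $x\in S$;
- *$\varepsilon$-$p$-efficient* on $S$ if, for some dilating cone $D$, $K(x_0)-\varepsilon-K(x)\notin D\setminus(-D)$ for all $x\in S$.

The set $\partial_\varepsilon^\sigma K(x_0)$ consists of the continuous linear operators $A\in L(X,W)$ such that $x_0$ is $\varepsilon$-$\sigma$-efficient for $K-A$ on $\operatorname{dom}K$. We call $K$ *$\sigma$-scalarizable* if (1.1) holds for all $x_0\in\operatorname{dom}K$ and all $\varepsilon\in W$. An operator $A$ belongs to the right-hand side of (1.1) exactly when some $w^*\in W_+^\sigma$ satisfies
$$\langle w^*,(K-A)(x)\rangle\ge\langle w^*,(K-A)(x_0)-\varepsilon\rangle,\quad\forall x\in\operatorname{dom}K.\tag{2.1}$$
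Hence the inclusion $\supseteq$ in (1.1) always holds; for $\sigma=p$, take $D=\{w^*\ge0\}$. We write
$$K(X):=K(\operatorname{dom}K),\qquad Y(K):=\operatorname{cl}(K(X)+W_+).$$
The class $\Gamma_0(X,W_+)$ consists of the proper $W_+$-convex mappings $K$ such that $w^*\circ K$ is lower semicontinuous for all $w^*\in W_+^w$.

**Definition 2.1.** The class $\mathcal B(X,W_+)$ consists of the proper mappings $K$ such that $w^*\circ K-x^*$ is norm lower semicontinuous and bounded below for all $(w^*,x^*)\in W_+^p\times X^*$. For such a pair, $M(w^*,x^*)$ is the set of minimizers of $w^*\circ K-x^*$. The pair is *well posed* if every minimizing sequence has a norm convergent subsequence. We put
$$\kappa(K):=\inf\{\dim M(w^*,x^*):\ (w^*,x^*)\text{ is well posed and }M(w^*,x^*)\text{ is not convex}\},$$
with $\inf\emptyset=+\infty$.

For instance, a bounded continuous mapping on a nonempty closed bounded set, extended by $+\infty_W$, belongs to $\mathcal B(X,W_+)$.

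A finite-dimensional compact set is *hollow* if it is not convex but contains the relative boundary of its convex hull.

A Banach space has the *Radon–Nikodým property* (RNP) if each of its nonempty closed bounded convex subsets is dentable, that is, has slices of arbitrarily small diameter. Reflexive spaces and separable dual spaces have the RNP, and $X$ has it if and only if $X\times\mathbb R^k$ does; see [14]. A minimum is *strong* if all minimizing sequences converge to it. We need the following two theorems.

**Theorem 2.1.** ([13, 14]) *Let $C$ be a nonempty closed bounded convex subset of a Banach space $U$ with the RNP, and let $\varphi:C\to\mathbb R$ be lower semicontinuous and bounded below. Then $\varphi+h$ has a strong minimum on $C$ for some $h\in U^*$ of arbitrarily small norm.*

**Theorem 2.2.** ([4]) *Let $f,g$ be proper lower semicontinuous convex functions on $X$, with $g$ finite. Let $x_0\in\operatorname{dom}f$ and $\alpha\ge0$. Then $0\in\partial_\alpha(f-g)(x_0)$ if and only if $\partial_\beta g(x_0)\subseteq\partial_{\alpha+\beta}f(x_0)$ for all $\beta\ge0$.*

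Now let $E$ be a nonempty closed subset of a Banach space $U$, and let $C$ be its closed convex hull. For $q,h\in U^*$, put
$$\mu(q):=\inf_Eq=\inf_Cq,\qquad E_q:=\operatorname{argmin}_Eq,\qquad E_{q,h}:=\operatorname{argmin}_{E_q}h.$$
Let $\Omega\subseteq U^*$ be an open set on which $\mu$ is finite. We call $q\in\Omega$ *well posed* if every minimizing sequence of $q$ in $E$ has a convergent subsequence. In that case $E_q$ is nonempty and compact.

**Lemma 2.1.**

(a) *The function $\mu$ is continuous on $\Omega$. For each $q_0\in\Omega$ there are $\alpha,\beta>0$ such that $q(u)\ge\alpha\|u\|-\beta$ whenever $u\in C$ and $\|q-q_0\|\le\alpha$.*

(b) *Let $q\in\Omega$ be well posed, $\tau_k\downarrow0$ and $h_k\to h$. If $u_k\in E$ and $(q+\tau_kh_k)(u_k)\le\mu(q+\tau_kh_k)+\tau_k^2$, then a subsequence of $(u_k)$ converges to a point of $E_{q,h}$.*

(c) *If $q\in\Omega$ is well posed, then $\mu(q+\tau h)=\mu(q)+\tau\min_{E_q}h+o(\tau)$ as $\tau\downarrow0$.*

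*Proof.* (a) The function $-\mu$ is convex and lower semicontinuous on a Banach space, so it is continuous on the interior of its domain. Thus $\mu\ge-\beta$ on some closed ball of radius $2\alpha$ about $q_0$. Apply this to $q-\alpha h$, where $\|h\|=1$ and $h(u)=\|u\|$.

(b) Fix $u'\in E_{q,h}$. Then
$$[q(u_k)-\mu(q)]+\tau_kh_k(u_k)\le\tau_kh_k(u')+\tau_k^2.$$
By (a), $(u_k)$ is bounded. Hence $q(u_k)\to\mu(q)$, and a subsequence converges to some $u\in E_q$. Dropping the nonnegative bracket and dividing by $\tau_k$ gives $h(u)\le h(u')$.

(c) The upper estimate follows by evaluating at $u'$. Given $\tau_k\downarrow0$, choose $u_k$ as in (b) with $h_k=h$. Then $\mu(q+\tau_kh)\ge\mu(q)+\tau_kh(u_k)-\tau_k^2$, and $h(u_k)\to h(u')$ along a subsequence. Since $(\tau_k)$ is arbitrary, the lower estimate follows. $\square$

## 3. Scalarization of the approximate weak and proper subdifferentials of a nonconvex mapping

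Our main result is the following.

**Theorem 3.1.** *Let $X$ have the RNP and let $K\in\mathcal B(X,W_+)$. The following statements are equivalent.*

(i) *$K$ is $w$-scalarizable.*

(ii) *$K$ is $p$-scalarizable.*

(iii) *$Y(K-A)$ is convex for every $A\in L(X,W)$.*

(iv) *$\kappa(K)\ge m$.*

(v) *No well-posed pair has a hollow set of minimizers of dimension less than $m$.*

The difficult implication is (v)$\Rightarrow$(iii), for which we must construct well-posed pairs with low-dimensional sets of minimizers. We start with a Baire category analogue of the generic nondegeneracy theorem in [15].

**Lemma 3.1.** *Let $v$ be a proper lower semicontinuous convex function on $\mathbb R^d$. For $a\in\mathbb R^d$, let $t(a)$ be the minimizer of $v+\frac12|\cdot-a|^2$, and put*
$$T(a):=\operatorname{argmin}\,(v+\langle t(a)-a,\cdot\rangle).$$
*Then $t(a)\in\operatorname{ri}T(a)$ for all $a$ in a dense $G_\delta$ set.*

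*Proof.* The proximal mapping $t$ is continuous, and $t(a)=b$ if and only if $a-b\in\partial v(b)$. Also $T(a)=\{b:a-t(a)\in\partial v(b)\}$. Hence $T$ has closed graph and convex values, $t(a)\in T(a)$, and
$$b\in T(a'),\quad a=a'+b-t(a')\quad\Longrightarrow\quad t(a)=b,\quad T(a)=T(a').\tag{3.1}$$
For each closed ball $Q$ with rational center and radius, the set $R_Q:=\{a:T(a)\cap Q\ne\emptyset\}$ is closed, so its boundary is nowhere dense. Let $a$ lie on none of these boundaries.

Suppose that $Q$ meets $T(a)$. Then $R_Q$ contains a closed ball $N$ centered at $a$. For small $\theta\in(0,1)$, the multifunction
$$a'\longmapsto a-\theta\big((T(a')\cap Q)-t(a')\big)$$
has closed graph and maps $N$ into the nonempty compact convex subsets of $N$. By Kakutani's theorem, $a=a'+\theta(b-t(a'))$ for some $a'\in N$ and $b\in T(a')\cap Q$. By (3.1),
$$t(a)=(1-\theta)t(a')+\theta b,\qquad t(a'),\,b\in T(a')=T(a).$$
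Thus a linear functional that attains its minimum over $T(a)$ at $t(a)$ also attains it at a point of $Q$. Since $Q$ is any rational ball meeting $T(a)$, such a functional is constant on $T(a)$. This means that $t(a)\in\operatorname{ri}T(a)$. $\square$

The next theorem uses the notation of Lemma 2.1. Its estimates are modeled on the Brøndsted–Rockafellar theorem (see [14]).

**Theorem 3.2.** *Let $U$ have the RNP, let $B\in L(U,\mathbb R^d)$ with $\|B\|\le1$, and let $\gamma,\rho>0$. Suppose that $\Omega$ contains the open ball of radius $\gamma$ about $q_0$, and that $\bar u\in C$ satisfies $q_0(\bar u)<\mu(q_0)+\gamma\rho/2$. Then there are a well-posed $q$ and a point $u\in\operatorname{conv}E_q$ such that*
$$\|q-q_0\|<\gamma,\qquad|B(u-\bar u)|<\rho,\qquad\dim E_q\le d.$$

*Proof.* Put $R:=\sqrt{\gamma/\rho}\,B$. For $(g,a)\in\Omega\times\mathbb R^d$, define
$$\Phi_{g,a}(u):=g(u)+\tfrac12|Ru-a|^2,\qquad u\in C.$$

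*Step 1: choice of $g$ and $a$.* Let $O_n$ be the set of pairs $(g,a)$ such that $\{\Phi_{g,a}\le\inf\Phi_{g,a}+\delta\}$ has diameter less than $1/n$ for some $\delta\in(0,1)$. By Lemma 2.1(a), for $(g,a)$ near a given pair these sublevel sets lie in a fixed bounded set. On that set, $\Phi_{g,a}$ depends continuously on $(g,a)$ in the uniform norm. Hence $O_n$ is open. Moreover, $(g,a)\in O:=\bigcap_nO_n$ if and only if $\Phi_{g,a}$ has a strong minimum.

By the same localization, Theorem 2.1 shows that $\{g:(g,a)\in O\}$ is dense in $\Omega$ for every $a$. Baire's theorem gives $g$, as close to $q_0$ as we wish, with $(g,a)\in O$ for all rational $a$. For this $g$, the set $\{a:(g,a)\in O\}$ is a dense $G_\delta$.

Let $v$ be the lower semicontinuous hull of
$$t\mapsto\inf\{g(u):u\in C,\ Ru=t\}.$$
This function is proper, convex and bounded below. By Lemma 3.1, we can choose $a$, as close to $R\bar u$ as we wish, such that $\Phi_{g,a}$ has a strong minimizer $u$ and $t:=t(a)$ lies in the relative interior of $T:=T(a)$. Since
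$$\inf\Phi_{g,a}=\min\big(v+\tfrac12|\cdot-a|^2\big)\quad\text{and}\quad v(Ru)\le g(u),$$
we have $Ru=t$ and $g(u)=v(t)$. Put
$$q:=g+\langle t-a,R\,\cdot\,\rangle.$$

*Step 2: the estimates.* Fix $s>0$ with $2(q_0(\bar u)-\mu(q_0))<s^2<\gamma\rho$. If $(g,a)$ is close enough to $(q_0,R\bar u)$, then $\Phi_{g,a}(u)\le\Phi_{g,a}(\bar u)$ gives
$$|t-a|^2\le2(g(\bar u)-\mu(g))+|R\bar u-a|^2<s^2.$$
Taking $(g,a)$ closer still if necessary, we obtain
$$\|q-q_0\|\le\|g-q_0\|+s\sqrt{\gamma/\rho}<\gamma,\qquad|B(u-\bar u)|\le\sqrt{\rho/\gamma}\,(s+|a-R\bar u|)<\rho.$$
In particular, $q\in\Omega$.

*Step 3: well-posedness and dimension.* We have $\mu(q)=\min(v+\langle t-a,\cdot\rangle)=q(u)$. By the definition of $v$, a point $b$ belongs to $T$ exactly when $b=\lim Ru_k$ for some minimizing sequence $(u_k)$ of $q$ in $C$.

Take such a sequence. As $t\in\operatorname{ri}T$, we can write $t=\theta b+(1-\theta)b'$ with $b'\in T$ and $0<\theta<1$. Take a minimizing sequence $(u'_l)$ in $C$ with $Ru'_l\to b'$, and put
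$$u_{kl}:=\theta u_k+(1-\theta)u'_l\in C.$$
As $k,l\to\infty$, we have $q(u_{kl})\to q(u)$ and $Ru_{kl}\to Ru$. Thus $\Phi_{g,a}(u_{kl})\to\Phi_{g,a}(u)$, and so $u_{kl}\to u$. Since $\theta(u_k-u_j)=u_{kl}-u_{jl}$, the sequence $(u_k)$ is Cauchy.

Therefore a minimizing sequence of $q$ in $C$ converges as soon as its image under $R$ converges. Minimizing sequences are bounded by Lemma 2.1(a), so $q$ is well posed. By considering sequences that alternate between two minimizers, we see that $R$ is injective on the convex set $\operatorname{argmin}_Cq$. It is then injective on the affine hull of this set, which gives $\dim E_q\le d$.

*Step 4: the position of $u$.* For $h\in U^*$ and $\tau>0$ we have $\mu(q+\tau h)\le\mu(q)+\tau h(u)$. Lemma 2.1(c) gives $\min_{E_q}h\le h(u)$. Since $\operatorname{conv}E_q$ is compact, the separation theorem shows that it contains $u$. $\square$

For $K\in\mathcal B(X,W_+)$, we now take $U:=X\times W$ with the sum norm, and
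$$E:=\{(x,y):x\in\operatorname{dom}K,\ y\in K(x)+W_+\}.$$
This set is closed, because it is defined by the inequalities $(w^*\circ K)(x)\le\langle w^*,y\rangle$ with $w^*\in W_+^p$. We identify a pair $(w^*,x^*)\in\Omega:=W_+^p\times X^*$ with the functional
$$q(x,y)=\langle w^*,y\rangle-\langle x^*,x\rangle,$$
and write $M(q)$ for $M(w^*,x^*)$. Strict positivity of $w^*$ gives
$$E_q=\{(x,K(x)):x\in M(q)\}.\tag{3.2}$$
The two notions of well-posedness agree, since minimizing sequences in $E$ are bounded and $\dim W<\infty$. Let $\pi:U\to X$ be the projection.

The next lemma transfers nonconvexity from a set obtained by two successive minimizations to a set obtained by one. Such iterated sets are analogous to the top-sets of Kuiper [16].

**Lemma 3.2.** *Let $X$ have the RNP, $K\in\mathcal B(X,W_+)$, $q\in\Omega$ be well posed and $h\in U^*$. Suppose that $N:=\pi(E_{q,h})$ is nonconvex and has finite dimension $d$. Then every neighborhood of $q$ contains a well-posed $q'$ such that $M(q')$ is nonconvex and $\dim M(q')\le d$.*

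*Proof.* Choose $\bar u\in\operatorname{conv}E_{q,h}$ with $\pi\bar u\notin N$. Choose $B_0\in L(X,\mathbb R^d)$ of norm at most $1$ that is injective on the affine hull of $N$. By Lemma 2.1(c), there are $\tau_k\downarrow0$ and $\rho_k\downarrow0$ with
$$(q+\tau_kh)(\bar u)<\mu(q+\tau_kh)+\tau_k\rho_k^2/2.$$
For large $k$, apply Theorem 3.2 with $q_0=q+\tau_kh$, $B=B_0\pi$, $\gamma=\tau_k\rho_k$ and $\rho=\rho_k$. We obtain well-posed functionals $q_k=q+\tau_kh_k$ with $h_k\to h$ and $\dim M(q_k)\le d$. We also obtain points $x_k\in\operatorname{conv}M(q_k)$ with $B_0x_k\to B_0\pi\bar u$.

Suppose that $M(q_k)$ is convex for infinitely many $k$. For these $k$, $(x_k,K(x_k))\in E_{q_k}$. By Lemma 2.1(b), a subsequence of $(x_k)$ converges to some $x\in N$. Then $B_0x=B_0\pi\bar u$, so $x=\pi\bar u$, a contradiction. $\square$

We can now prove the difficult implication in a stronger form, which involves only small perturbations.

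**Theorem 3.3.** *Let $X$ have the RNP and let $K\in\mathcal B(X,W_+)$. If $Y(K)$ is not convex, then for every $\eta>0$ there is a well-posed pair with $\|x^*\|<\eta|w^*|$ such that $M(w^*,x^*)$ is hollow and has dimension less than $m$.*

*Proof.* Since $Y(K)$ is not convex, $m\ge2$. Let $\Omega_\eta$ be the open set of pairs in $\Omega$ with $\|x^*\|<\eta|w^*|$. Let $\mathcal Q$ be the set of well-posed $q\in\Omega_\eta$ with $\dim M(q)<m$. In Steps 1–3 we assume that $M(q)$ is convex for all $q\in\mathcal Q$, and we deduce that $Y(K)$ is convex.

*Step 1: $E_q$ is convex for all $q\in\mathcal Q$.* Put $M:=M(q)$. By (3.2), the graph of $K|_M$ is compact, so $K|_M$ is continuous. Fix $v^*\in W^*$ and put $\varphi:=v^*\circ K|_M$. By Lemma 3.2 and our assumption, $\operatorname{argmin}_M(\varphi-\xi)$ is convex for every $\xi\in X^*$.

Let $\check\varphi$ be the convex envelope of $\varphi$ on $M$. Let $x\in\operatorname{ri}M$, and let $\xi\in X^*$ be a subgradient of $\check\varphi$ at $x$. By compactness, there is a finite convex combination with positive coefficients such that
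$$x=\sum\lambda_ix_i,\qquad\check\varphi(x)=\sum\lambda_i\varphi(x_i).$$
Each $x_i$ minimizes $\varphi-\xi$ on $M$, with minimum value $\check\varphi(x)-\xi(x)$. Hence $x$ is a minimizer too, and $\varphi(x)=\check\varphi(x)$. Thus $\varphi$ is convex on $\operatorname{ri}M$, and by continuity on $M$. Applying this to $\pm v^*$ for all $v^*$ shows that $K|_M$ is affine. So $E_q$ is convex.

*Step 2: let $\hat Y$ be the closed convex hull of $Y(K)$. If $\bar y$ minimizes some $w^*\in W_+^p$ on $\hat Y$, then $\bar y\in Y(K)$.* Let $q_0:=(w^*,0)\in\Omega_\eta$, so that $\mu(q_0)=\langle w^*,\bar y\rangle$. Let $P$ be the orthogonal projection of $W$ onto $\ker w^*\cong\mathbb R^{m-1}$. Choose $\bar u_k=(\bar x_k,\bar y_k)\in\operatorname{conv}E$ with
$$\bar y_k\to\bar y,\qquad q_0(\bar u_k)<\mu(q_0)+1/(2k^2).$$
For large $k$, apply Theorem 3.2 with $B(x,y)=Py$ and $\gamma=\rho=1/k$. We get $q_k\in\mathcal Q$ with $q_k\to q_0$, and $u_k=(x_k,y_k)\in\operatorname{conv}E_{q_k}$ with $Py_k\to P\bar y$.

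By Step 1, $u_k\in E$. By Lemma 2.1(a), $(u_k)$ is bounded and
$$\langle w^*,y_k\rangle=\mu(q_k)+(q_0-q_k)(u_k)\longrightarrow\langle w^*,\bar y\rangle.$$
Hence $y_k\to\bar y$, and $\bar y\in Y(K)$.

*Step 3: $Y(K)=\hat Y$.* This is a density argument of Arrow–Barankin–Blackwell type [17]. Fix $y\in\hat Y$ and $w_0^*\in W_+^p$. By Lemma 2.1(a), $w_0^*$ is coercive on $\hat Y$. Hence the differentiable function
$$w_0^*+k\operatorname{dist}(\cdot,y-W_+)^2$$
attains its minimum on $\hat Y$ at some $y_k$. Its derivative at $y_k$ belongs to $w_0^*+W_+^*\subseteq W_+^p$, and $y_k$ minimizes this linear functional on $\hat Y$. By Step 2, $y_k\in Y(K)$. Comparing with the value at $y$ gives $\operatorname{dist}(y_k,y-W_+)\to0$. Since $Y(K)$ is closed and $Y(K)+W_+\subseteq Y(K)$, we get $y\in Y(K)$.

*Step 4: conclusion.* As $Y(K)$ is not convex, some $q\in\mathcal Q$ has $M(q)$ nonconvex. Choose one for which $d:=\dim M(q)$ is least. Let $x$ be a relative boundary point of $\operatorname{conv}M(q)$. There is $\xi\in X^*$, not constant on $M(q)$, such that
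$$x\in\operatorname{conv}N,\qquad N:=\operatorname{argmin}_{M(q)}\xi.$$
Since $\dim N<d$, Lemma 3.2 and the minimality of $d$ show that $N$ is convex. Hence $x\in M(q)$, and $M(q)$ is hollow. $\square$

The converse rests on the following construction.

**Lemma 3.3.** *Let $K\in\mathcal B(X,W_+)$, let $(w^*,x^*)$ be well posed, and put $M:=M(w^*,x^*)$. Let $\bar x=\sum\lambda_ix_i\notin M$ be a convex combination of points of $M$. Let $\langle w^*,e\rangle=1$, and let $B\in L(X,\ker w^*)$ be injective on the affine hull of $M$. Put*
$$A_t:=\langle x^*,\cdot\rangle e+tB,\qquad y_t:=\sum\lambda_i(K-A_t)(x_i).$$
*If $D$ is a closed convex cone with $w^*>0$ on $D\setminus\{0\}$, then $y_t\notin\operatorname{cl}((K-A_t)(X)+D)$ for all large $t$.*

*Proof.* We have $w^*\circ A_t=x^*$ and $\langle w^*,y_t\rangle=\min(w^*\circ K-x^*)$. Suppose that $(K-A_t)(x'_k)+c_k\to y_t$ with $c_k\in D$. Applying $w^*$ shows that $(x'_k)$ is a minimizing sequence and that $\langle w^*,c_k\rangle\to0$. Hence $c_k\to0$. By (3.2), a subsequence of $(x'_k,K(x'_k))$ converges to $(x,K(x))$ for some $x\in M$. Thus $(K-A_t)(x)=y_t$, that is,
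$$tB(x-\bar x)=(K-A_0)(x)-y_0.$$
The right-hand side is bounded on $M$ independently of $t$, while $\min_{x\in M}|B(x-\bar x)|>0$. This is impossible for large $t$. $\square$

*Proof of Theorem 3.1.* (iii)$\Rightarrow$(i), (ii). Let $A\in\partial_\varepsilon^\sigma K(x_0)$ and $y:=(K-A)(x_0)-\varepsilon$. Let $D$ be $W_+$ if $\sigma=w$, and the dilating cone from the definition if $\sigma=p$. The open convex set $y-\operatorname{int}D$ misses $(K-A)(X)$. As $\operatorname{int}D+W_+\subseteq\operatorname{int}D$, it also misses the convex set $Y(K-A)$. Separation gives a functional $w^*$ that is positive on $\operatorname{int}D$ and satisfies (2.1). It belongs to $W_+^\sigma$.

(i) or (ii)$\Rightarrow$(iv). Suppose that $\kappa(K)<m$. Since $\dim\ker w^*=m-1$, Lemma 3.3 applies with $D=D(w^*)$. It gives $A$ and $y$ such that
$$y\in\operatorname{conv}(K-A)(X),\qquad y\notin\operatorname{cl}((K-A)(X)+D(w^*)).\tag{3.3}$$
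Choose $c\in\operatorname{int}W_+$ so small that $y+c\notin(K-A)(X)+D(w^*)$. Take any $x_0\in\operatorname{dom}K$ and put $\varepsilon:=(K-A)(x_0)-y-c$. Then $A$ belongs to both $\partial^w_\varepsilon K(x_0)$ and $\partial^p_\varepsilon K(x_0)$. If some $v^*\in W_+^w$ satisfied (2.1), averaging would give $\langle v^*,y\rangle\ge\langle v^*,y+c\rangle$, which is false. So (i) and (ii) both fail.

The implication (iv)$\Rightarrow$(v) is immediate. Finally, (v)$\Rightarrow$(iii) follows from Theorem 3.3 applied to $K-A$, which has the same perturbed weighted sums as $K$. The proof is complete. $\square$

**Remark 3.1.** (i) A hollow set of dimension $d$ retracts radially onto a sphere $S^{d-1}$. Under the assumptions of Theorem 3.1, $Y(K)$ is therefore convex if, for some $\eta>0$, all well-posed pairs with $\|x^*\|<\eta|w^*|$ have $(m-2)$-connected sets of minimizers. For $m=2$, connectedness suffices.

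(ii) The proofs of Theorem 3.3 and Lemma 3.3 do not use the interior of $W_+$. Thus (iii), (iv) and (v) remain equivalent for every closed convex pointed cone $W_+\neq\{0\}$. This includes $\mathbb R_+\times\{0\}$, which corresponds to equality constraints.

(iii) Boundedness below cannot be dropped. Let $K$ be the vector indicator mapping of the union of the two nonnegative half-axes of $\mathbb R^2$, and let $W_+=\mathbb R^2_+$. The only nonconvex set of minimizers has dimension $2$. Let $-A$ send the unit vectors to $(-2,1)$ and $(1,-2)$. Then $A\in\partial^w_0K(0)$, but (2.1) fails for every weight.

The assumption on $X$ is also necessary.

**Proposition 3.1.** *If $X$ fails the RNP and $m\ge2$, then some $K\in\mathcal B(X,W_+)$ has $\kappa(K)=+\infty$ and is neither $w$- nor $p$-scalarizable.*

*Proof.* Take $\ell\in X^*$ and $a\in X$ with $\ell(a)=1$. The space $\ker\ell$ fails the RNP, so it contains a nonempty closed bounded convex set $S_0$ that is not dentable. Let $K$ be the vector indicator mapping of $S_0\cup(S_0+a)$.

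Suppose that some pair $(w^*,x^*)$ is well posed. Then $q:=-x^*$ is well posed on $S_0$. Its set of minimizers on $S_0$ is compact and convex, so it has an exposed point [18]. Let $h\in X^*$ attain its minimum on that set at this point only. By Lemma 2.1(b) with $E=S_0$, the slices
$$\{x\in S_0:(q+\tau h)(x)\le\inf_{S_0}(q+\tau h)+\tau^2\}$$
shrink to this point as $\tau\downarrow0$. This contradicts the choice of $S_0$. Hence $\kappa(K)=+\infty$.

Now take $w^*\in W_+^p$, a nonzero $b\in\ker w^*$, and $A:=-\ell(\cdot)b$. Then $(K-A)(X)=\{0,b\}$, and (3.3) holds with $y=b/2$. The argument following (3.3) completes the proof. $\square$

When the nonconvexity involves fewer variables than there are objectives, (1.1) holds only in the convex case.

**Corollary 3.1.** *Let $X$ have the RNP and $K\in\mathcal B(X,W_+)$. Assume one of the following conditions:*

(a) *$\dim X<m$;*

(b) *$K=K_1-K_2\circ R$, where $K_1\in\Gamma_0(X,W_+)$, $R\in L(X,\mathbb R^{m-1})$, and $K_2:\mathbb R^{m-1}\to W$ is continuous.*

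*Then $K$ is $\sigma$-scalarizable if and only if it is $W_+$-convex.*

*Proof.* Convexity implies (iii) of Theorem 3.1. Conversely, assume (iii). In case (a), choose an injective $R\in L(X,\mathbb R^{m-1})$. Fix $(\bar x,\bar y)\in\operatorname{conv}E$ and $q=(w^*,x^*)\in\Omega$. Let $J:\mathbb R^{m-1}\to\ker w^*$ be an isomorphism, let $\langle w^*,e\rangle=1$, and put $A_k:=\langle x^*,\cdot\rangle e+kJR$. By (iii), there are $(x_k,y_k)\in E$ with
$$y_k-\bar y-A_k(x_k-\bar x)\to0.$$
Applying $w^*$ gives $q(x_k,y_k)\to q(\bar x,\bar y)$. By Lemma 2.1(a), the sequence $(x_k,y_k)$ is bounded. Hence $Rx_k\to R\bar x$, and
$$\limsup_k\,(w^*\circ K-x^*)(x_k)\le\langle w^*,\bar y\rangle-\langle x^*,\bar x\rangle.$$
In case (a), $x_k\to\bar x$, so $(w^*\circ K)(\bar x)\le\langle w^*,\bar y\rangle$. In case (b), we have $\bar x\in\operatorname{dom}K_1$. Choosing $x^*\in\partial_\delta(w^*\circ K_1)(\bar x)$ gives the same inequality up to an arbitrary $\delta>0$. As $w^*\in W_+^p$ is arbitrary, $(\bar x,\bar y)\in E$. $\square$

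The following examples show how $\kappa$ is computed.

**Example 3.1.** Let $X=\mathbb R^n$, $e\in\operatorname{int}W_+$ and $K(x)=(|x|^2-2|x|)e$. The set $M(w^*,x^*)$ is a singleton if $x^*\ne0$, and is the unit sphere if $x^*=0$. Thus $\kappa(K)=n$. This nonconvex DC mapping satisfies (1.1) exactly when $n\ge m$, so the threshold in Corollary 3.1 is sharp.

**Example 3.2.** Let $X=L^2(0,1)$ and $K(x)=\int_0^1k(x(s))\,ds$. Assume that $k:\mathbb R\to W$ is continuous and of at most quadratic growth, and that $\liminf_{|t|\to\infty}\langle w^*,k(t)\rangle/t^2>0$ for all $w^*\in W_+^p$. Then $K\in\mathcal B(X,W_+)$.

If $x\ne x'$ belong to $M(w^*,x^*)$, then so does $x1_S+x'1_{S^c}$ for every measurable set $S$. Indeed, its value and that of the complementary splice add up to twice the minimum. These functions span an infinite-dimensional space, so $\kappa(K)=+\infty$. We recover a classical consequence of Lyapunov's convexity theorem.

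**Example 3.3.** Let $X$ be the space of real symmetric ($\nu=2$) or complex Hermitian ($\nu=3$) matrices of order $n$. Let $\lambda(x)$ list the eigenvalues of $x$ in nonincreasing order. Suppose that
$$K=\Phi\circ\lambda+A_0\in\mathcal B(X,W_+),$$
where $A_0$ is linear and $\Phi:\mathbb R^n\to W\cup\{+\infty_W\}$ is $W_+$-convex but not necessarily symmetric. Then $\kappa(K)\ge\nu$.

To see this, let the matrix $P$ represent $x^*-w^*\circ A_0$. Let $\Lambda$ be the convex set of nonincreasing vectors that minimize $w^*\circ\Phi-\langle\lambda(P),\cdot\rangle$ among all nonincreasing vectors. The inequality $\langle P,x\rangle\le\langle\lambda(P),\lambda(x)\rangle$ is an equality exactly when $P$ and $x$ have a simultaneous ordered diagonalization [19]. Hence
$$M(w^*,x^*)=\{V\operatorname{diag}(l)V^*:\ l\in\Lambda,\ V\text{ unitary},\ V\operatorname{diag}(\lambda(P))V^*=P\},$$
with $V$ real in the symmetric case. There are two cases.

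- Every $l\in\Lambda$ satisfies $l_i=l_{i+1}$ whenever $\lambda_i(P)=\lambda_{i+1}(P)$. Then $M(w^*,x^*)$ is a linear image of $\Lambda$, so it is convex.
- Otherwise, rotating columns $i$ and $i+1$ of $V$, for a suitable $l$ and $i$, produces a sphere of affine dimension $\nu$ inside $M(w^*,x^*)$.

When $\Phi$ is the indicator of a point, this reflects the known convexity of generalized numerical ranges [20].

## 4. Pareto approximate optimality conditions for constrained nonconvex and DC problems

Let $Z$ be a Euclidean space of dimension $r\ge1$, ordered by a closed convex pointed cone $Z_+$ with nonempty interior. Let $H:\operatorname{dom}K\to Z$. We regard $(K,H)$ as a mapping into $W\times Z$ with domain $\operatorname{dom}K$. For $A\in L(X,W)$ and a continuous affine mapping $b:X\to Z$, consider the problem
$$(Q_{A,b})\qquad\min\,(K-A)(x)\quad\text{subject to}\quad x\in\operatorname{dom}K,\quad(H-b)(x)\in-Z_+.$$
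It satisfies *Slater's condition* if $(H-b)(x)\in-\operatorname{int}Z_+$ for some $x\in\operatorname{dom}K$.

We say that it obeys the *$\sigma$-multiplier rule* if, for every $\varepsilon\in W$ and every $\varepsilon$-$\sigma$-efficient solution $x_0$, there are $w^*\in W_+^\sigma$ and $z^*\in Z_+^*$ such that
$$\langle w^*,(K-A)(x)\rangle+\langle z^*,(H-b)(x)\rangle\ge\langle w^*,(K-A)(x_0)-\varepsilon\rangle,\quad\forall x\in\operatorname{dom}K.\tag{4.1}$$
Conversely, a feasible point that satisfies (4.1) is always $\varepsilon$-$\sigma$-efficient.

**Theorem 4.1.** *Let $X$ have the RNP, $(K,H)\in\mathcal B(X,W_+\times Z_+)$ and $\sigma\in\{w,p\}$. Every problem $(Q_{A,b})$ that satisfies Slater's condition obeys the $\sigma$-multiplier rule if and only if $\kappa(K,H)\ge m+r$.*

*Proof.* Assume that $\kappa(K,H)\ge m+r$. By Theorem 3.1, the set $Y(K-A,H-b)$ is convex. Let $x_0$ be $\varepsilon$-$\sigma$-efficient, and take $y$ and $D$ as in the first part of the proof of Theorem 3.1. The open convex set
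$$(y-\operatorname{int}D)\times(-\operatorname{int}Z_+)$$
misses $Y(K-A,H-b)$. Separation gives (4.1) with $(w^*,z^*)\ne0$, $w^*\ge0$ on $D$ and $z^*\in Z_+^*$. Slater's condition excludes $w^*=0$. Hence $w^*>0$ on $\operatorname{int}D$, and $w^*\in W_+^\sigma$.

Now assume that a well-posed pair $((w^*,z^*),x^*)$ has a nonconvex set $M$ of minimizers with $\dim M<m+r$. Take a convex combination $\bar x=\sum\lambda_ix_i\notin M$ of points of $M$. Choose $(\omega,\zeta)\in\ker(w^*,z^*)$ with $\zeta\in\operatorname{int}Z_+$. There is $B\in L(X,\ker(w^*,z^*))$ that is injective on the affine hull of $M$ and satisfies $B(x_1-\bar x)=(\omega,\zeta)$.

Apply Lemma 3.3 to $(K,H)$ and the cone $D(w^*)\times Z_+$. Write $A_t=(A'_t,A''_t)$ and $y_t=(y'_t,y''_t)$. Put $A:=A'_t$ and $b:=A''_t+y''_t$. Then
$$(H-b)(x_1)=-t\zeta+O(1),$$
so $x_1$ is a Slater point for large $t$. For such a large $t$ and a small $c\in\operatorname{int}W_+$, the lemma gives
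$$(y'_t+c,0)\notin(K-A,H-b)(X)+D(w^*)\times Z_+.$$
Therefore $x_1$ is $\varepsilon$-$\sigma$-efficient for $\varepsilon:=(K-A)(x_1)-y'_t-c$. Suppose that (4.1) held at $x_0=x_1$ with some weight $v^*\in W_+^\sigma$. Since $\sum\lambda_i(H-b)(x_i)=0$, averaging over the $x_i$ would give $\langle v^*,y'_t\rangle\ge\langle v^*,y'_t+c\rangle$. This is false. $\square$

**Remark 4.1.** For $m=1$, the multiplier rule is strong Lagrangian duality. Under the assumptions of Theorem 4.1, strong duality thus holds for all strictly feasible affine perturbations exactly when $\kappa(K,H)>r$. In particular, for $f\in\mathcal B(X,\mathbb R_+)$, the number $\kappa(f)-1$ is the largest number of strictly feasible affine inequality constraints that can always be imposed on $f$ without losing strong duality.

For DC data, we obtain a characterization with one pair of multipliers, common to all approximate subgradients.

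**Corollary 4.1.** *Let $X$ have the RNP, $K=F-G$ and $H=H_1-H_2$. Suppose that $F\in\Gamma_0(X,W_+)$, and that $G:X\to W$ and $H_1,H_2:X\to Z$ are continuous and cone-convex. Assume that $(K,H)\in\mathcal B(X,W_+\times Z_+)$, that $\kappa(K,H)\ge m+r$, and that $(Q_{0,0})$ satisfies Slater's condition.*

*Then a feasible point $x_0$ is $\varepsilon$-$\sigma$-efficient for $(Q_{0,0})$ if and only if there are $w^*\in W_+^\sigma$ and $z^*\in Z_+^*$ such that $\alpha:=\langle w^*,\varepsilon\rangle+\langle z^*,H(x_0)\rangle\ge0$ and*
$$\partial_\beta(w^*\circ G+z^*\circ H_2)(x_0)\subseteq\partial_{\alpha+\beta}(w^*\circ F+z^*\circ H_1)(x_0),\quad\forall\beta\ge0.$$

*Proof.* For $A=0$ and $b=0$, inequality (4.1) says that $\alpha\ge0$ and $0\in\partial_\alpha(w^*\circ K+z^*\circ H)(x_0)$. Apply Theorems 4.1 and 2.2. $\square$

## 5. An application to multiobjective fractional programming

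Let $W=\mathbb R^m$ and $W_+=\mathbb R^m_+$. We consider the problem
$$(Q_F)\qquad\min\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big)\quad\text{subject to}\quad x\in S,\quad H(x)\in-Z_+.$$
Here $S\subset X$ is closed and bounded. The functions $f_j,g_j$ and the mapping $H$ are continuous and bounded on $S$, and $0<c_1\le g_j\le c_2$. Given a feasible point $x_0$ and $\varepsilon\in\mathbb R^m$, put
$$v_j:=\frac{f_j(x_0)}{g_j(x_0)}-\varepsilon_j,\qquad K_v:=(f_1-v_1g_1,\dots,f_m-v_mg_m),\qquad\operatorname{dom}K_v:=S.$$
Then $(K_v,H)\in\mathcal B(X,W_+\times Z_+)$.

**Theorem 5.1.** *Let $X$ have the RNP. Assume that $H(S)\cap(-\operatorname{int}Z_+)\ne\emptyset$ and $\kappa(K_v,H)\ge m+r$. Then $x_0$ is $\varepsilon$-$\sigma$-efficient for $(Q_F)$ if and only if there are $w^*\in W_+^\sigma$ and $z^*\in Z_+^*$ such that*
$$\sum_{j=1}^mw_j^*\big(f_j(x)-v_jg_j(x)\big)+\langle z^*,H(x)\rangle\ge0,\quad\forall x\in S.$$

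*Proof.* We use the parametric reduction of [1, Section 5]. For feasible $x$, put $y(x):=(v_j-f_j(x)/g_j(x))_j$. The point $x_0$ is $\varepsilon$-$w$-efficient if and only if $\min_jy_j(x)\le0$ for all feasible $x$.

It is $\varepsilon$-$p$-efficient if and only if, for some $\delta>0$, $\min_jy_j(x)\le-\delta|y(x)|$ for all feasible $x$. Indeed, by compactness, the interior of a dilating cone contains $\{y:\min_jy_j>-\delta|y|\}$ for small $\delta$. In turn, this set contains all nonzero points of the dilating cone $\{y:\min_jy_j\ge-\delta'\sum_jy_j\}$ when $0<\delta'<\delta/\sqrt m$.

Both conditions are preserved, up to the value of $\delta$, when the coordinates of $y(x)$ are multiplied or divided by $g_j(x)\in[c_1,c_2]$. Multiplication turns $y(x)$ into $-K_v(x)$. Hence $x_0$ is $\varepsilon$-$\sigma$-efficient for $(Q_F)$ if and only if it is $K_v(x_0)$-$\sigma$-efficient for $K_v$ on the same feasible set. The conclusion follows from Theorem 4.1. $\square$

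**Example 5.1.** Let $S$ be the set of complex positive semidefinite matrices of order $n\ge2$, trace $1$ and rank at most $k$. For Hermitian matrices $a_1,a_2$, consider the two ratios of convex functions
$$\frac{\|x-a_1\|_F^2}{\lambda_1(x)},\qquad\frac{\|x-a_2\|_F^2}{\lambda_1(x)+\lambda_2(x)},$$
subject to one affine inequality that holds strictly at some point of $S$. The set $S$ is described by linear conditions on $\lambda(x)$, so $(K_v,H)$ has the form treated in Example 3.3. Hence $\kappa(K_v,H)\ge3=m+r$, and Theorem 5.1 characterizes all weakly and properly approximate efficient solutions of this rank-constrained problem.

## References

[1] A. Ed-dahdah, M. Laghdir, M. Mabrouk, A. Ammar, Approximate weak and proper subdifferentials of the difference of two vector convex mappings and applications, J. Appl. Numer. Optim. 7 (2025), 69-83.

[2] M. El Maghri, M. Laghdir, Pareto subdifferential calculus for convex vector mappings and applications to vector optimization, SIAM J. Optim. 19 (2008), 1970-1994.

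[3] M. El Maghri, Pareto-Fenchel ε-subdifferential sum rule and ε-efficiency, Optim. Lett. 6 (2012), 763-781.

[4] J.E. Martínez-Legaz, A. Seeger, A formula on the approximate subdifferential of the difference of two convex functions, Bull. Aust. Math. Soc. 45 (1992), 37-42.

[5] W.W. Breckner, G. Kassay, A systematization of convexity concepts for sets and functions, J. Convex Anal. 4 (1997), 109-127.

[6] D. Kuroiwa, N. Popovici, M. Rocca, A characterization of cone-convex vector-valued functions, Carpathian J. Math. 32 (2016), 79-85.

[7] B. Ricceri, On a minimax theorem: an improvement, a new proof and an overview of its applications, Minimax Theory Appl. 2 (2017), 99-152.

[8] V. Chandrasekaran, T. Duff, J.I. Rodriguez, K. Shu, Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112, 2025.

[9] A.L. Wang, F. Kılınç-Karzan, On the tightness of SDP relaxations of QCQPs, Math. Program. 193 (2022), 33-73.

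[10] S. Barov, J. Cobb, J.J. Dijkstra, On closed sets with convex projections, J. London Math. Soc. 65 (2002), 154-166.

[11] S. Barov, J.J. Dijkstra, On closed sets with convex projections in Hilbert space, Fund. Math. 197 (2007), 17-33.

[12] E. Asplund, A k-extreme point is the limit of k-exposed points, Israel J. Math. 1 (1963), 161-162.

[13] C. Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978), 171-176.

[14] R.R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics, vol. 1364, Springer, Berlin, 1993.

[15] D. Drusvyatskiy, A.S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011), 2519-2527.

[16] N.H. Kuiper, Minimal total absolute curvature for immersions, Invent. Math. 10 (1970), 209-238.

[17] K.J. Arrow, E.W. Barankin, D. Blackwell, Admissible points of convex sets, In: Contributions to the Theory of Games, vol. II, pp. 87-91, Princeton University Press, Princeton, 1953.

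[18] V.L. Klee, Extremal structure of convex sets II, Math. Z. 69 (1958), 90-104.

[19] A.S. Lewis, Convex analysis on the Hermitian matrices, SIAM J. Optim. 6 (1996), 164-177.

[20] Y.H. Au-Yeung, N.K. Tsing, An extension of the Hausdorff-Toeplitz theorem on the numerical range, Proc. Amer. Math. Soc. 89 (1983), 215-218.
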